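# The critical dimension for uniqueness and stability in box constrained optimal control problems of semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how the global solutions of a model tracking problem depend on the target $\tau\in L^2(\Omega)$. The state equation is $-\Delta y+\phi(y)=u$ on a smooth bounded domain of $\mathbb R^n$, with $\phi$ nondecreasing. The control has finite bounds and a positive quadratic cost. If $n\le 12$ and $\phi$ is $C^2$, then on an open dense set of targets the solution is unique, satisfies the quadratic growth condition and is a locally Lipschitz function of the target. If $n\ge13$, and $\phi$ is $C^3$ and affine on no nondegenerate interval containing $0$, then the targets whose set of solutions is a Cantor set are dense. In that case, for a Baire generic target, the solution is unique and the Hessian is positive on the critical cone, yet growth conditions and Hölder estimates of all orders fail. For targets in $L^r(\Omega)$, $2\le r<\infty$, the two regimes are $n\le 6r$ and $n>6r$.

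**Key-words:** Optimal control, elliptic equations, second order optimality conditions, sensitivity analysis, nonuniqueness, critical dimension, Baire category.

**AMS subject classifications** 49K40, 49K20, 35J61, 90C31, 54F45.

## 1 Introduction

We consider the model problem of Bonnans [4], in which a quadratic tracking cost is minimized subject to a semilinear elliptic equation and to bounds on the control. The second order theory of [4] is stated in every space dimension $n$, for a target that is only square integrable, and the target is also the parameter of the sensitivity analysis. We ask whether the targets for which the problem has a unique and stable solution contain an open dense set. The answer turns out to depend on $n$.

Later second order theories, e.g. [3, 6, 15], work with a bounded adjoint state. For a target in $L^r(\Omega)$ this is ensured by $r>n/2$. Uniqueness of the global solution is known under smallness or sign conditions on the adjoint state [1, 2]. Data with at least two global solutions were obtained for related problems by Pighin [12] and by Christof and Hafemeyer [7]. The latter authors point out that these results do not say how often such data occur.

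In section 2 we prove that, for $n\le6r$, quadratic growth is equivalent to positivity of the Hessian on the critical cone of $L^2(\Omega)$. We also show that, in any dimension, a generic target has a unique solution, at which the Hessian is positive on that cone (taken in $L^s(\Omega)$, $s>n/2$, when $n>6r$). In section 3 we deduce uniqueness and Lipschitz stability on an open dense set of targets when $n\le 6r$.

Section 4 contains the main results, and assumes that $n>6r$ and that the nonlinearity is $C^3$. The basic observation is that an arbitrarily small perturbation of the target can forbid the optimal state to take a given value at a given point, simultaneously for all targets in a ball of $L^\infty(\Omega)$. Combining this with dimension theory, we determine the closure of the set of targets with several solutions, and prove that targets with a Cantor set of solutions are dense in it. For nonlinearities such as $y^3$ or $e^y$ this closure is the whole space, and quadratic growth fails for a generic target. Thus the exponent $n/6$ is sharp, and the characterization of quadratic growth in [4, Theorem 2.4] needs a restriction on the dimension.

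## 2 The optimal control problem

Let $\Omega$ be a bounded open subset of $\mathbb R^n$ with $C^2$ boundary, whose generic point is $\omega$. Let $\phi:\mathbb R\to\mathbb R$ be $C^2$ and nondecreasing. We fix
$$N>0,\qquad -\infty<a<b<+\infty,\qquad 2\le r<\infty .$$
The norm of $L^q(\Omega)$ is $\|\cdot\|_q$ and the scalar product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$. The feasible set
$$K:=\{u\in L^2(\Omega);\ a\le u\le b\ \text{a.e.}\}$$
carries the $L^2$ distance. All $L^q$ norms with $q<\infty$ define the same topology on $K$. The *state* $y_u$ is the solution of
$$-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$
Given a *target* $\tau\in L^r(\Omega)$, the problem is
$$(P_\tau)\qquad \operatorname*{Min}_{u\in K}\ F(u,\tau):=\tfrac12\|y_u-\tau\|_2^2+\tfrac N2\|u\|_2^2 .$$
Its value is $\operatorname{val}(\tau)$, and its set of global solutions is $S(\tau)$. Topological notions for targets refer to $L^r(\Omega)$. A set is *residual* if it contains a countable intersection of open dense sets.

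We use the following standard facts [10, Chapters 7–9].

- If $0\le c\le L$ a.e. and $1<q<\infty$, then $-\Delta+c$ is an isomorphism from $W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ onto $L^q(\Omega)$. Its inverse is bounded in terms of $\Omega$, $q$ and $L$.
- The states $y_u$, $u\in K$, are bounded in $W^{2,q}(\Omega)$ for all $q<\infty$, hence in $C^{1,\gamma}(\bar\Omega)$ for all $\gamma<1$. The mapping $u\mapsto y_u$ is injective and order preserving. It sends weakly convergent sequences of $K$ to uniformly convergent ones.
- If two functions of $W^{1,1}$ (resp. $W^{2,1}$) agree on a measurable set, then their gradients (resp. Laplacians) agree a.e. on that set.

The *adjoint state* $p\in W^{2,r}(\Omega)$ associated with $(u,\tau)$ is defined by
$$-\Delta p+\phi'(y_u)p=y_u-\tau\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega. \tag{2.2}$$
By the above facts it is a continuous function of $(u,\tau)\in K\times L^r(\Omega)$. The next identity is the one used in [2, section 2].

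**Lemma 2.1** *Let $u,\hat u\in K$, and let $p$ be associated with $(u,\tau)$. Set $v:=\hat u-u$, $w:=y_{\hat u}-y_u$, and*
$$c:=\int_0^1\phi'(y_u+\lambda w)\,d\lambda,\qquad \kappa:=2\int_0^1(1-\lambda)\phi''(y_u+\lambda w)\,d\lambda .$$
*Then*
$$-\Delta w+cw=v, \tag{2.3}$$
$$F(\hat u,\tau)-F(u,\tau)=\langle p+Nu,v\rangle+\frac12\int_\Omega\big(Nv^2+(1-p\kappa)w^2\big)\,d\omega . \tag{2.4}$$

**Proof.** Subtracting the state equations gives (2.3), and also $-\Delta w+\phi'(y_u)w=v-\frac12\kappa w^2$. By Green's formula, $\langle y_u-\tau,w\rangle=\langle p,v-\frac12\kappa w^2\rangle$. Expanding the squares in $F$, we obtain (2.4). ■

It follows that a local solution $u$ is *stationary*, i.e.
$$u=\max\big(a,\min(-p/N,b)\big). \tag{2.5}$$
Equivalently, $(p+Nu)(\hat u-u)\ge0$ a.e. for all $\hat u\in K$. A stationary control belongs to $H^1(\Omega)$.

**Lemma 2.2** *Let $\tau_k\to\tau$ weakly in $L^2(\Omega)$, and let $u_k\in K$ satisfy $F(u_k,\tau_k)-\operatorname{val}(\tau_k)\to0$. Then a subsequence of $\{u_k\}$ converges in $L^2(\Omega)$ to a point of $S(\tau)$. In particular $S(\tau)$ is nonempty and compact.*

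**Proof.** We may assume that $u_k\to u\in K$ weakly, so that $y_{u_k}\to y_u$ uniformly. Since $F(u,\tau)=F(u,0)-\langle\tau,y_u\rangle+\frac12\|\tau\|_2^2$, we have for all $\hat u\in K$
$$\limsup_k F(u_k,0)-\langle\tau,y_u\rangle\le F(\hat u,0)-\langle \tau,y_{\hat u}\rangle .$$
Weak lower semicontinuity gives $u\in S(\tau)$. The choice $\hat u=u$ gives $\limsup\|u_k\|_2\le\|u\|_2$, whence strong convergence. ■

The function
$$f(\tau):=\tfrac12\|\tau\|_2^2-\operatorname{val}(\tau)=\max_{u\in K}\{\langle\tau,y_u\rangle-F(u,0)\} \tag{2.6}$$
is convex and Lipschitz, and every optimal state is a subgradient of $f$. By Mazur's theorem [11], a continuous convex function on a separable Banach space is Gâteaux differentiable on a residual set. Hence $S(\tau)$ is a singleton for all $\tau$ in a residual set.

### 2.1 Second order conditions

We choose the space $L^s(\Omega)$ of directions as follows:
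$$s:=2\ \text{ if } n\le6r,\qquad s\in(n/2,\infty)\text{ arbitrary if } n>6r .$$
Let $u$ be stationary for $\tau$, with adjoint state $p$. For $v\in L^s(\Omega)$, let $z_v$ solve $-\Delta z+\phi'(y_u)z=v$ with zero boundary values. Set
$$F''(u)(v,v):=\int_\Omega\big(Nv^2+(1-p\,\phi''(y_u))z_v^2\big)\,d\omega . \tag{2.7}$$
We define a subspace and the *critical cone* by
$$V(u):=\{v\in L^s(\Omega);\ (p+Nu)v=0\text{ a.e.}\},$$
$$C(u):=\{v\in V(u);\ v\ge0\text{ a.e. on }\{u=a\},\ v\le0\text{ a.e. on }\{u=b\}\}.$$
The next lemma, together with the estimates in its proof, shows that (2.7) is finite, continuous and weakly l.s.c. on $L^s(\Omega)$.

**Lemma 2.3** *Let $v_k\to v$ weakly in $L^s(\Omega)$ and $p_k\to p$ in $W^{2,r}(\Omega)$. Let $c_k\to c$ and $\kappa_k\to\kappa$ in $L^\infty(\Omega)$, with $c_k\ge0$. Set $z_k:=(-\Delta+c_k)^{-1}v_k$ and $z:=(-\Delta+c)^{-1}v$. Then $z_k\to z$ in $L^2(\Omega)$, and*
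$$\int_\Omega(1-p_k\kappa_k)z_k^2\,d\omega\to\int_\Omega(1-p\kappa)z^2\,d\omega .$$

**Proof.** We have $z_k\to z$ weakly in $W^{2,s}(\Omega)$, hence strongly in $L^2(\Omega)$. If $n>6r$, the convergence is uniform and the result follows.

If $n\le6r$, set $\ell:=\max(2,n/4)$ and let $\ell'$ be the conjugate exponent. Sobolev's theorem gives $H^2(\Omega)\subset L^{2\ell'}(\Omega)$. It also gives $W^{2,r}(\Omega)\subset L^\ell(\Omega)$, because $n\le6r$ means $1/r-2/n\le4/n$. The sequence $z_k^2$ is bounded in $L^{\ell'}(\Omega)$ and converges in $L^1(\Omega)$, so it converges weakly in $L^{\ell'}(\Omega)$. As $p_k\kappa_k\to p\kappa$ strongly in $L^\ell(\Omega)$, we may pass to the limit. ■

**Definition 2.1** *A stationary control $u$ satisfies the quadratic growth condition if, for some $\alpha>0$,*
$$F(\hat u,\tau)\ge F(u,\tau)+\alpha\|\hat u-u\|_2^2\quad\text{for all }\hat u\in K\text{ close to }u. \tag{2.8}$$

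We compare it with the two conditions
$$F''(u)(v,v)>0\quad\forall v\in C(u)\setminus\{0\}, \tag{2.9}$$
$$F''(u)(v,v)>0\quad\forall v\in V(u)\setminus\{0\}. \tag{2.10}$$

Call $v\in C(u)$ *radial* if $u+\lambda v\in K$ for small $\lambda>0$. Radial directions are dense in $C(u)$. This is the polyhedricity of $K$ [4, Proposition 2.2]: the directions $\varepsilon^{-1}(\max(a,\min(u+\varepsilon v,b))-u)$ are radial and converge to $v$ by dominated convergence. For a radial direction, (2.3) and (2.4) give
$$y_{u+\lambda v}=y_u+\lambda z_v+o(\lambda)\ \text{ uniformly},\qquad F(u+\lambda v,\tau)=F(u,\tau)+\tfrac{\lambda^2}2F''(u)(v,v)+o(\lambda^2). \tag{2.11}$$

**Lemma 2.4** *Assume that $n\le6r$. Let $\tau_k\to\tau$, let $u_k$ be stationary for $\tau_k$, and let $\hat u_k\in K$. Suppose that $u_k\to u$, $\hat u_k\to u$, and*
$$F(\hat u_k,\tau_k)<F(u_k,\tau_k)+\tfrac1k\|\hat u_k-u_k\|_2^2 .$$
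*Then $u$ is stationary for $\tau$ and violates (2.10). If $u_k=u$ for all $k$, it violates (2.9).*

**Proof.** The adjoint states $p_k$ of $(u_k,\tau_k)$ converge to $p$ in $W^{2,r}(\Omega)$, so $u$ is stationary. Write $\hat u_k-u_k=t_kv_k$, with $t_k>0$ and $\|v_k\|_2=1$. We may assume that $v_k\to v$ weakly. By lemma 2.1, with $z_k:=(y_{\hat u_k}-y_{u_k})/t_k$,
$$\frac1{t_k}\int_\Omega(p_k+Nu_k)v_k\,d\omega+\frac N2+\frac12\int_\Omega(1-p_k\kappa_k)z_k^2\,d\omega<\frac1k . \tag{2.12}$$
By lemma 2.3, the last integral converges to $I:=\int_\Omega(1-p\phi''(y_u))z_v^2\,d\omega$.

The first integrand in (2.12) is nonnegative, so it tends to $0$ in $L^1(\Omega)$. Hence $v\in V(u)$. Moreover $N+I\le0$. This implies $v\ne0$ and, since $\|v\|_2\le1$, also $F''(u)(v,v)\le0$. If $u_k=u$, the sign conditions defining $C(u)$ hold for $v_k$, and therefore for $v$. ■

**Theorem 2.1** *Assume that $n\le6r$, and let $u$ be stationary for $\tau\in L^r(\Omega)$. Then (2.8) and (2.9) are equivalent.*

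**Proof.** If (2.8) holds, then (2.11) gives $F''(u)(v,v)\ge2\alpha\|v\|_2^2$ for radial directions, and by density on $C(u)$. If (2.8) fails, apply lemma 2.4 with $u_k=u$ and $\tau_k=\tau$. ■

The next result holds in any dimension.

**Theorem 2.2** *There is a residual set $\mathcal G_1$ of targets for which $(P_\tau)$ has a unique solution, and this solution satisfies (2.10).*

**Proof.** Step 1. Given a polynomial $e$, let $\mathcal N_e$ be the set of targets for which there exist $u\in S(\tau)$ and $v\in V(u)$ with
$$\|v\|_s\le1,\qquad\langle e,z_v\rangle\ge1,\qquad F''(u)(v,v)\le0 .$$
This set is closed, by lemmas 2.2 and 2.3 and the weak compactness of the unit ball of $L^s(\Omega)$. If some solution violates (2.10), then $\tau\in\mathcal N_e$ for some $e$ with rational coefficients. As uniqueness holds on a residual set, it suffices to show that $\mathcal N_e$ has empty interior.

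Step 2. Let $L$ be a bound for $|\nabla(y_u+N\xi\phi'(y_u))|$, valid for all $u\in K$ and $\xi\in\{a,b\}$. Suppose that $\tau$ is Lipschitz with $|\nabla\tau|>L$ a.e., and let $u\in S(\tau)$. On the set $\{p=-N\xi\}$ we have $\Delta p=0$ a.e., hence $\tau=y_u+N\xi\phi'(y_u)$ a.e. by (2.2). Comparing gradients, we see that this set is null. So $a<u<b$ a.e. on $\{p+Nu=0\}$, and $V(u)=C(u)$.

Step 3. Given a polynomial $\tau_0$ and $\varepsilon>0$, set
$$\tau_1:=\tau_0+(L+1+\|\nabla\tau_0\|_\infty)\operatorname{dist}(\omega_1,\varepsilon\mathbb Z).$$
Step 2 applies to $\tau_1+\lambda e$ for small $|\lambda|$. The convex function $\lambda\mapsto f(\tau_1+\lambda e)$ has a second order expansion at almost every point. Choose such a small $\lambda_0$, and set $\tau:=\tau_1+\lambda_0e$. The targets obtained in this way are dense, and we claim that they are not in $\mathcal N_e$.

Let $u\in S(\tau)$. For some $\beta>0$ and all small $|\lambda|$,
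$$f(\tau+\lambda e)\le f(\tau)+\lambda\langle e,y_u\rangle+\tfrac\beta2\lambda^2 .$$
By (2.6), this implies that for all $\hat u\in K$
$$F(\hat u,\tau)-F(u,\tau)\ge\lambda\langle e,y_{\hat u}-y_u\rangle-\tfrac\beta2\lambda^2 .$$
For $\hat u$ close to $u$ we may take $\lambda=\langle e,y_{\hat u}-y_u\rangle/\beta$. With (2.11) we get $F''(u)(v,v)\ge\langle e,z_v\rangle^2/\beta$ for radial directions, and by density on $C(u)=V(u)$. This proves the claim. ■

The proof of theorem 2.1 follows the Legendre form argument of [4, Theorem 2.3]. What is added is the range of exponents, including the case $n=6r$, where the imbeddings in lemma 2.3 need not be compact. Unlike in [4], the critical cone is taken in $L^2(\Omega)$ even when $n>3$. The idea that second order conditions hold for most linear perturbations of the cost goes back, in finite dimension, to [14].

## 3 Sensitivity analysis up to the critical dimension

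**Theorem 3.1** *Assume that $n\le6r$. There is an open dense subset $\mathcal O$ of $L^r(\Omega)$ with the following property. For each $\bar\tau\in\mathcal O$ there are a neighborhood $W$ of $\bar\tau$ and constants $\alpha,C>0$ such that, for $\tau,\hat\tau\in W$:*

(i) *$(P_\tau)$ has a unique solution $u(\tau)$, and*
$$F(\hat u,\tau)\ge F(u(\tau),\tau)+\alpha\|\hat u-u(\tau)\|_2^2\qquad\forall\hat u\in K; \tag{3.13}$$

(ii) *$\|u(\tau)-u(\hat\tau)\|_2\le C\|\tau-\hat\tau\|_2$.*

*In particular, the targets with several solutions form a nowhere dense set.*

**Proof.** Let $\mathcal O$ be the set of targets near which (3.13) holds, for every solution and with a uniform $\alpha$. This set is open, and (3.13) implies uniqueness.

Suppose that some $\bar\tau\in\mathcal G_1$, with solution $\bar u$, is not in $\mathcal O$. Then there exist $\tau_k\to\bar\tau$, $u_k\in S(\tau_k)$ and $\hat u_k\in K$ satisfying the inequality of lemma 2.4. As $K$ is bounded, lemma 2.2 shows that $u_k\to\bar u$ and $\hat u_k\to\bar u$. Lemma 2.4 then contradicts (2.10). So $\mathcal O\supset\mathcal G_1$ is dense.

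Adding the inequalities (3.13) for $\tau$ and $\hat\tau$, we obtain
$$2\alpha\|u(\tau)-u(\hat\tau)\|_2^2\le\langle\tau-\hat\tau,\,y_{u(\tau)}-y_{u(\hat\tau)}\rangle .$$
With (2.3), this gives (ii). ■

Lipschitz stability of local solutions under a condition like (2.10) is well known when the adjoint state is bounded, see [13] and its references. For control of ordinary differential equations, a nowhere density result for generic terminal costs is given in [5].

## 4 Beyond the critical dimension

In this section we assume that
$$n>6r\quad\text{and}\quad\phi\text{ is of class }C^3 . \tag{4.14}$$
We denote by $B_\sigma$ a ball of radius $\sigma$ contained in $\Omega$, and set $D_\sigma:=B_\sigma\setminus B_{\sigma/2}$, the two balls being concentric.

**Lemma 4.1** *There are constants $C,c_0>0$ such that the following holds for small $\sigma$. Let $u,\hat u\in K$ agree outside $D_\sigma$, and set $v:=\hat u-u$, $w:=y_{\hat u}-y_u$. Then*
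$$\|w\|_1\le C\|v\|_1,\qquad\|w\|_\infty\le C\sigma^2\|v\|_\infty .$$
*If $v$ is equal to a constant $\delta>0$ on $D_\sigma$, then $w\ge c_0\delta\sigma^2$ on $B_{\sigma/2}$.*

**Proof.** By (2.3) and the maximum principle, $|w|$ is bounded by the Newtonian potential of $|v|$. This gives the upper bounds.

In the last case $w\ge0$, and $-\Delta w\ge\delta\chi_{D_\sigma}-C\delta\sigma^2$ in $B_\sigma$. Let $G$ be the Green function of $B_\sigma$. Then
$$w(\omega)\ge\delta\int_{D_\sigma}G(\omega,\cdot)-C\delta\sigma^4 .$$
By scaling, the integral is at least $2c_0\sigma^2$ for $\omega\in B_{\sigma/2}$, with $c_0$ depending only on $n$. ■

The following proposition is the key step. The perturbation $\eta$ does not depend on $\tau$.

**Proposition 4.1** *Let $x\in\Omega$, $M>0$, and let $t\in\mathbb R$ satisfy $\phi''(t)\ne0$. There exists $\eta\in C_c^\infty(\Omega)$, with $\|\eta\|_r$ arbitrarily small, such that*
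$$y_u(x)\ne t\qquad\text{whenever }\|\tau\|_\infty\le M\text{ and }u\in S(\tau+\eta).$$

**Proof.** We take $x=0$, and all balls are centered at $0$. The symbols $O$ and $o$ refer to $\sigma\downarrow0$, and are uniform in $u\in K$ and $\|\tau\|_\infty\le M$.

Step 1: a kernel. Let $\Theta\ge0$ be a nonzero smooth radial function, with compact support in $\{0<|\omega|<1\}$. As $\Delta\Theta$ is radial, there is a smooth function $\zeta$, supported in the unit ball, such that
$$\nabla\Delta\Theta(\omega)=\zeta(\omega)\,\omega . \tag{4.15}$$
Integrating by parts, we get
$$\int\zeta=\int\frac{\omega}{|\omega|^2}\cdot\nabla\Delta\Theta=-(n-2)\int\frac{\Delta\Theta}{|\omega|^2}=2(n-2)(n-4)\int\frac{\Theta}{|\omega|^4}>0 .$$
We normalize $\Theta$ so that $\int\zeta=1$, and set $\zeta_\rho(\omega):=\rho^{-n}\zeta(\omega/\rho)$.

Step 2: the perturbation. Set
$$\theta:=\frac{n/r-6}{n+3}\in(0,1),\qquad\rho:=\sigma^{1+\theta},\qquad m:=\sigma^{n-4-\theta},$$
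$$\psi:=\frac{m}{\phi''(t)}\,\zeta_\rho,\qquad\eta:=\Delta\psi-\phi'(t)\psi .$$
Then $\|\eta\|_r=O(m\rho^{n/r-n-2})=O(\sigma^{\theta n/r})$, which tends to $0$.

Step 3: a competitor. Let $u\in K$ be such that $y:=y_u$ satisfies $y(0)=t$. Consider the two controls obtained by replacing $u$ on $D_\sigma$ by $a$ and by $b$. By lemma 4.1, their states differ at $0$ by at least $c_0(b-a)\sigma^2$. So one of them, $\hat u$, is such that $w:=y_{\hat u}-y$ satisfies
$$|w(0)|\ge c_1\sigma^2,\qquad c_1:=c_0(b-a)/2 . \tag{4.16}$$
By the same lemma, $\|w\|_\infty=O(\sigma^2)$ and $\|w\|_1=O(\sigma^n)$. As $\tau$ is bounded, it follows that
$$F(\hat u,\tau)-F(u,\tau)=O(\sigma^n). \tag{4.17}$$
On $B_{\sigma/2}$ the two controls agree, so that
$$\Delta w=\phi(y+w)-\phi(y)=O(\sigma^2)\quad\text{on }B_{\sigma/2}. \tag{4.18}$$
The interior gradient estimate gives $\nabla w=O(\sigma)$ on $B_{\sigma/4}$. Hence $w=w(0)+o(\sigma^2)$ on $B_\rho$.

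Step 4: effect of the perturbation. Choose $\gamma<1$ with $(1+\gamma)(1+\theta)>2$, and set $g:=\nabla y(0)$. The states are bounded in $C^{1,\gamma}(\bar\Omega)$, so on $B_\rho$
$$y-t=g\cdot\omega+o(\sigma^2),\qquad|y-t|+|w|=o(\sigma).$$
As $\phi$ is $C^3$, for $|\xi|\le|w|$ we have
$$\phi'(y+\xi)-\phi'(t)=\phi''(t)(g\cdot\omega+\xi)+o(\sigma^2).$$
Integrating in $\xi$ from $0$ to $w$ and using (4.18), we obtain on $B_\rho$
$$\Delta w-\phi'(t)w=\phi''(t)\big((g\cdot\omega)\,w+\tfrac12w(0)^2\big)+o(\sigma^4).$$
The term $(g\cdot\omega)w$ may be larger than $\sigma^4$, but its integral against $\zeta_\rho$ is not. Indeed, by (4.15) and (4.18),
$$\int\zeta_\rho\,(g\cdot\omega)\,w=\rho\int(g\cdot\nabla\Delta\Theta)(\omega)\,w(\rho\omega)\,d\omega=\rho^3\int(g\cdot\nabla\Theta)(\omega)\,(\Delta w)(\rho\omega)\,d\omega=O(\rho^3\sigma^2).$$
Therefore
$$\langle\eta,w\rangle=\int\psi\,(\Delta w-\phi'(t)w)=m\big(\tfrac12w(0)^2+o(\sigma^4)\big).$$
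With (4.16) and (4.17), we get for small $\sigma$
$$F(\hat u,\tau+\eta)-F(u,\tau+\eta)=F(\hat u,\tau)-F(u,\tau)-\langle\eta,w\rangle\le O(\sigma^n)-\tfrac14c_1^2\sigma^{n-\theta}<0 .$$
Hence $u\notin S(\tau+\eta)$. ■

**Lemma 4.2** *Let $B\subset\Omega$ be a ball and $M>0$. There exists $\eta\in C_c^\infty(\Omega)$, with $\|\eta\|_r$ arbitrarily small, such that no $u\in S(\tau+\eta)$ with $\|\tau\|_\infty\le M$ is constant on $B$.*

**Proof.** Let $B$ be centered at $0$, and let $\psi_0\in C_c^\infty(\mathbb R^n)$ take both signs. Set $\psi:=\sigma^{-1}\psi_0(\omega/\sigma)$ and $\eta:=\Delta\psi$. Then $\|\eta\|_r=O(\sigma^{n/r-3})\to0$. The adjoint state $p$ of $(u,\tau+\eta)$ satisfies
$$(-\Delta+\phi'(y_u))(p-\psi)=y_u-\tau-\phi'(y_u)\psi .$$
The right hand side is bounded in $L^n(\Omega)$ uniformly in $\sigma$, so $p-\psi$ is uniformly bounded. By (2.5), for small $\sigma$, each of the values $a$ and $b$ is taken by $u$ on a subset of $B$ of positive measure. ■

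We now fix a countable dense subset $X$ of $\Omega$, and a countable dense subset $T$ of the open set $\{\phi''\ne0\}$.

**Lemma 4.3** *There is a residual set $\mathcal G_2$ such that, whenever $\tau\in\mathcal G_2$, $h\in L^\infty(\Omega)$ and $u\in S(\tau+h)$:*

(i) *$y_u(x)\notin T$ for all $x\in X$;*

(ii) *for every ball $B\subset\Omega$, the control $u$ is not constant on $B$, and $B\cap\{a<u<b\}$ has positive measure.*

**Proof.** Let $Z$ be one of the following closed subsets of $K$: the set $\{u;\ y_u(x)=t\}$, with $x\in X$ and $t\in T$, or the set of controls that are constant on a given ball with rational center and radius. Let $M\in\mathbb N$. Consider the targets $\tau$ such that $S(\tau+h)$ meets $Z$ for some $h$ with $\|h\|_\infty\le M$.

They form a closed set, by lemma 2.2, since these $h$ form a weakly compact subset of $L^2(\Omega)$. This set has empty interior. Indeed, bounded targets are dense, and at a bounded target $\tau$ we may apply proposition 4.1 or lemma 4.2 with the bound $M+\|\tau\|_\infty$.

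Let $\mathcal G_2$ be the complement of the union of these countably many sets. The last assertion of (ii) holds because an $H^1$ function that takes only the values $a$ and $b$ on a ball is constant there. ■

Some restriction is needed for nonuniqueness, since the problem is strictly convex when $\phi$ is affine. We therefore introduce
$$K_0:=\{u\in K;\ \phi''(y_u)\equiv0\},\qquad\mathcal U:=\{\tau\in L^r(\Omega);\ S(\tau)\cap K_0=\emptyset\},$$
as well as the interval $J:=[\min y_a,\max y_b]$ of all values taken by feasible states. Note that the range $y_u(\bar\Omega)$ of a state is an interval containing $0$.

**Lemma 4.4** *The set $\mathcal U$ is open. It is nonempty if and only if $\phi$ is not affine on $J$. It is dense if $\phi$ is affine on no nondegenerate interval containing $0$.*

**Proof.** As $K_0$ is closed, $\mathcal U$ is open by lemma 2.2. If $\phi$ is affine on $J$, then $K_0=K$ and $\mathcal U$ is empty.

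Otherwise, since $J=y_a(\bar\Omega)\cup y_b(\bar\Omega)$, one of the constant controls $a$, $b$ is not in $K_0$. Say it is $b$, the other case being symmetric. For a constant target $\lambda>0$ and $u\in S(\lambda)$, we have
$$0\le\lambda\int_\Omega(y_b-y_u)\,d\omega\le F(b,0).$$
Thus $y_u\to y_b$ as $\lambda\to\infty$, in $L^1(\Omega)$ and, by compactness, uniformly. So $\lambda\in\mathcal U$ for large $\lambda$.

Under the last hypothesis, $u\in K_0$ implies $y_u=0$, so that $u$ is constant. Lemma 4.3(ii) then gives $\mathcal G_2\subset\mathcal U$. ■

**Proposition 4.2** *Let $\tau\in\mathcal G_2$. Let $H$ be a compact subset of $C(\bar\Omega)$, consisting of restrictions of real analytic functions on $\mathbb R^n$, such that $\tau+H\subset\mathcal U$. Then the sets $S(\tau+h)$, $h\in H$, are pairwise disjoint. Their union $\Sigma$ is compact and totally disconnected. The mapping $\pi:\Sigma\to H$ defined by $u\in S(\tau+\pi(u))$ is continuous and onto.*

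**Proof.** Let $u\in S(\tau+h)$ and $\hat u\in S(\tau+\hat h)$, with states $y,\hat y$ and adjoint states $p,\hat p$.

Step 1. We show that if $y=\hat y$ on a ball $B$, then $h=\hat h$. We have $u=\hat u$ on $B$ by (2.1). The set $D:=B\cap\{a<u<b\}$ has positive measure by lemma 4.3, and $p=\hat p=-Nu$ on $D$ by (2.5). So $\Delta p=\Delta\hat p$ a.e. on $D$, and (2.2) gives $h=\hat h$ a.e. on $D$. By analyticity, $h=\hat h$.

In particular the sets $S(\tau+h)$ are disjoint. Compactness of $\Sigma$ and continuity of $\pi$ follow from lemma 2.2.

Step 2. Suppose that $u$ and $\hat u$ lie in a connected subset of $\Sigma$. For $x\in X$, the values at $x$ of the states of this subset form an interval, which avoids $T$ by lemma 4.3. Hence $\phi''$ vanishes strictly between $y(x)$ and $\hat y(x)$. By continuity of the states, the same is true at every point of $\Omega$.

It follows that $y=\hat y$ on the open set $\{\phi''(y)\ne0\}$. This set is nonempty, as $u\notin K_0$, so $h=\hat h$ by step 1. It also follows that $\kappa w^2=0$ in lemma 2.1. Then (2.4) and stationarity give
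$$0=F(\hat u,\tau+h)-F(u,\tau+h)\ge\tfrac N2\|\hat u-u\|_2^2 ,$$
and $\hat u=u$. ■

We need three classical results of dimension theory [9, Chapter 1].

- A totally disconnected compact metric space is zero-dimensional, i.e. it has a countable base of open and closed sets.
- (Lebesgue) If finitely many closed sets cover $[0,1]^k$, and none of them meets two opposite faces, then $k+1$ of them have a common point.
- (Hurewicz) The Hilbert cube $[0,1]^{\mathbb N}$ is not a countable union of zero-dimensional subspaces.

By a *Cantor set* we mean a nonempty, totally disconnected, compact metric space without isolated points. Such a set has the cardinality of the continuum.

**Theorem 4.1** *Assume that (4.14) holds. Then:*

(i) *The targets for which $S(\tau)$ is a Cantor set are dense in $\mathcal U$.*

(ii) *For each $k$, the polynomial targets with more than $k$ solutions are dense in $\mathcal U$.*

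(iii) *If $\tau\notin\overline{\mathcal U}$, then $(P_\tau)$ has a unique solution.*

*Consequently the closure of the set of targets with several solutions is $\overline{\mathcal U}$. It has nonempty interior unless $\phi$ is affine on $J$. It is the whole of $L^r(\Omega)$ if $\phi$ is affine on no nondegenerate interval containing $0$.*

**Proof.** (i) Let $\tau\in\mathcal G_2\cap\mathcal U$. For small $\varepsilon>0$, proposition 4.2 applies to
$$H:=\Big\{\varepsilon\sum_{j\ge0}\xi_j\,\omega_1^j/j!\ ;\ 0\le\xi_j\le1\Big\},$$
which is homeomorphic to the Hilbert cube. Let $\{C_i\}$ be a countable base of open and closed subsets of $\Sigma$. Let $H_i$ be the set of $h\in H$ such that $S(\tau+h)\cap C_i$ consists of exactly one point, denoted $u_i(h)$.

The mapping $u_i$ is continuous on $H_i$. Indeed, if $h_k\to h$ in $H_i$, every limit point of $u_i(h_k)$ belongs to $C_i\cap\pi^{-1}(h)$, and $C_i$ is compact. The inverse of $u_i$ is a restriction of $\pi$. So $H_i$ is homeomorphic to a subset of $\Sigma$, and is zero-dimensional or empty.

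By Hurewicz's theorem, some $h\in H$ belongs to no $H_i$. Then $S(\tau+h)$ has no isolated point. Being a nonempty compact subset of $\Sigma$, it is a Cantor set. As $\varepsilon$ is arbitrary and $\mathcal G_2$ is dense, (i) follows.

(ii) Take $\tau$ as above, and $H:=\{\varepsilon\sum_{j=1}^k\xi_j\omega_1^j;\ 0\le\xi_j\le1\}$. We identify $H$ with $[0,1]^k$, endowed with the maximum norm $|\cdot|$. Split $\Sigma$ into finitely many disjoint compact sets $C_i$, such that each $\pi(C_i)$ has diameter less than $1/3$. Let $\delta>0$ be less than half of their mutual distances.

Given a target $\hat\tau$, let $H_i$ be the set of $h\in H$ for which there exist $\hat u\in S(\hat\tau+h)$ and $u\in C_i$ with
$$\|\hat u-u\|_2\le\delta,\qquad|h-\pi(u)|\le1/4 .$$
These sets are closed by lemma 2.2, and have diameter less than $1$. They cover $H$ when $\hat\tau$ is close to $\tau$. Otherwise there would be $\hat\tau_j\to\tau$, uncovered points $h_j\to h$, and $\hat u_j\in S(\hat\tau_j+h_j)$ converging to some $u\in S(\tau+h)$. Since $\pi(u)=h$, this is a contradiction.

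Choose a polynomial $\hat\tau$ close to $\tau$. By Lebesgue's theorem, some $h$ lies in $k+1$ of the sets $H_i$. The corresponding solutions of $(P_{\hat\tau+h})$ are distinct, by the choice of $\delta$.

(iii) If $u,\hat u\in K_0$, then $\phi''$ vanishes on the union of the ranges of their states. This union is an interval, so $\kappa=0$ in lemma 2.1. By (2.4), no problem $(P_\tau)$ has two solutions in $K_0$.

Let $\tau\notin\overline{\mathcal U}$, let $u_0$ be its solution in $K_0$, and let $u\in S(\tau)$. Set $e:=y_u-y_{u_0}$. For small $\lambda>0$ there is $u_\lambda\in S(\tau+\lambda e)\cap K_0$, and $u_\lambda\to u_0$ by lemma 2.2. Adding the inequalities that express the optimality of $u$ and of $u_\lambda$, we get $\langle e,y_{u_\lambda}-y_u\rangle\ge0$. In the limit $-\|e\|_2^2\ge0$, so $u=u_0$.

The last assertions follow from lemma 4.4. ■

We turn to sensitivity analysis. The instability already appears when a constant is added to the target.

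**Theorem 4.2** *Assume that (4.14) holds, and let $\mu:(0,1)\to(0,\infty)$ tend to $0$ at $0$. For all $\tau$ in a residual subset of $\mathcal U$, problem $(P_\tau)$ has a unique solution $\bar u$, which satisfies (2.10) and hence (2.9), and yet:*

(i) *we have*
$$\limsup_{\lambda\downarrow0}\ \frac{\operatorname{dist}(\bar u,S(\tau+\lambda))}{\mu(\lambda)}=+\infty; \tag{4.19}$$

(ii) *there are no $\alpha,\beta>0$ such that $F(u,\tau)\ge F(\bar u,\tau)+\alpha\|u-\bar u\|_2^\beta$ for all $u\in K$ close to $\bar u$.*

**Proof.** Increasing $\mu$ if necessary, we may assume that $\mu(\lambda)\ge1/|\log\lambda|$.

(i) For $j\ge1$, let $\mathcal O_j$ be the set of $\tau\in\mathcal U$ for which there exists $\lambda\in(0,1/j)$ such that
$$\|\hat u-u\|_2>j\mu(\lambda)\qquad\forall u\in S(\tau),\ \forall\hat u\in S(\tau+\lambda).$$
This set is open by lemma 2.2. We prove that it is dense in $\mathcal U$.

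Take $\tau\in\mathcal G_2\cap\mathcal U$ such that $\tau+\lambda\in\mathcal G_1$ for all rational $\lambda$. Such targets are residual in $\mathcal U$. For rational $\lambda$, let $u_\lambda$ be the solution of $(P_{\tau+\lambda})$. Apply proposition 4.2 to the set of constants $H=[0,\varepsilon]$, with $\varepsilon>0$ small and rational. Then $u_0\ne u_\varepsilon$. So $\Sigma$ is the union of two compact sets $A\ni u_0$ and $\hat A\ni u_\varepsilon$, at a distance $\delta>0$ from each other.

For each integer $k\ge1$ there is $i\in\{0,\dots,k-1\}$ with $u_{i\varepsilon/k}\in A$ and $u_{(i+1)\varepsilon/k}\in\hat A$. If $k$ is so large that $\varepsilon/k<1/j$ and $j\mu(\varepsilon/k)<\delta$, then $\tau+i\varepsilon/k\in\mathcal O_j$. This proves density. Relation (4.19) holds on the residual subset $\mathcal G_1\cap\bigcap_j\mathcal O_j$ of $\mathcal U$.

(ii) Let $\tau$ be in this subset, and suppose that such $\alpha,\beta$ exist. Any $u_\lambda\in S(\tau+\lambda)$ converges to $\bar u$ as $\lambda\downarrow0$. Hence, for small $\lambda$,
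$$\alpha\|u_\lambda-\bar u\|_2^\beta\le F(u_\lambda,\tau)-F(\bar u,\tau)\le\lambda\int_\Omega(y_{u_\lambda}-y_{\bar u})\,d\omega=O(\lambda).$$
This contradicts (4.19). ■

The solutions in theorem 4.2 are global minima. Our last result shows that even uniform positivity on the critical cone does not imply local optimality.

**Proposition 4.3** *Assume that (4.14) holds, that $a>0$, and that $\phi''>0$ on $J$. There is a target in $L^r(\Omega)$ for which the constant control $a$ is stationary with critical cone $\{0\}$, but is not a local solution, even for the norm of $L^\infty(\Omega)$.*

**Proof.** Fix $\theta$ with $0<2\theta<n/r-6$. Choose disjoint balls in $\Omega$, with centers $x_k$ and radii $\sigma_k\le2^{-k}$. Let $\psi_0\ge0$ be smooth and nonzero, with compact support in $\{|\omega|<1/2\}$. The series
$$p:=\sum_k\sigma_k^{-4-2\theta}\,\psi_0\big((\omega-x_k)/\sigma_k\big)$$
converges in $W^{2,r}_0(\Omega)$. Its sum is the adjoint state of the control $a$ for the target $\tau:=y_a+\Delta p-\phi'(y_a)p$. As $p+Na>0$, this control is stationary and $C(a)=\{0\}$.

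Let $v_k$ be equal to $\sigma_k^\theta$ on the annulus $D_{\sigma_k}$ centered at $x_k$, where $p=0$, and to $0$ elsewhere. In (2.4) we have $p\ge0$ and $\kappa\ge\min_J\phi''>0$. By lemma 4.1, for some $c_2>0$ and large $k$,
$$F(a+v_k,\tau)-F(a,\tau)\le O(\sigma_k^{n+\theta})-c_2\,\sigma_k^{n-4-2\theta}\,\sigma_k^{4+2\theta}<0,$$
while $\|v_k\|_\infty\to0$. ■

We conclude with some remarks.

Take $r=2$ and $n\ge13$. Theorem 4.2, with $\phi(y)=y^3$ or $e^y$, shows that the implication from (2.20) to (2.17) in [4, Theorem 2.4] fails for a generic target. Proposition 4.3 shows that the stronger conditions (2.18) and (2.19) of [4] do not imply local optimality either. These numbers refer to the research report. The difficulty lies in [4, Lemma 2.3], whose proof treats $y\mapsto\phi(y)$ as a $C^2$ mapping from $H^2(\Omega)$ to $L^2(\Omega)$. That relies on the imbedding $H^2(\Omega)\subset L^4(\Omega)$, which holds only for $n\le8$. Theorem 2.1 recovers the characterization, with the cone taken in $L^2(\Omega)$, up to $n=12$.

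By theorem 4.1(ii), dense nonuniqueness is due to the norm in which targets are compared, and not to their lack of smoothness. In any dimension, theorem 3.1 applies as soon as the perturbations are measured in $L^r(\Omega)$ with $r\ge n/6$.

Dense sets of nonuniqueness are known in approximation theory, for nearest points of typical compact sets [16] and farthest points of typical convex sets [8]. There the set itself is chosen generically, whereas here the equation and the constraints are fixed. The passage from a zero-dimensional space to large fibers, in the proof of theorem 4.1, is the classical argument on dimension-raising mappings due to Hurewicz, Nagata and Sklyarenko; see [9].

We have not treated infinite bounds on the control. We also do not know whether theorem 4.1(i) holds when $\phi$ is only $C^2$.

## References

[1] A. AHMAD ALI, K. DECKELNICK AND M. HINZE, *Global minima for semilinear optimal control problems*. Computational Optimization and Applications 65 (2016), pp. 261–288.

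[2] A. AHMAD ALI, K. DECKELNICK AND M. HINZE, *Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity*. arXiv:1902.09639.

[3] T. BAYEN, J.F. BONNANS AND F.J. SILVA, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*. Trans. Amer. Math. Soc. 366 (2014), pp. 2063–2087.

[4] J.F. BONNANS, *Second order analysis for control constrained optimal control problems of semilinear elliptic systems*. Rapport de Recherche INRIA 3014, 1996.

[5] A. BRESSAN, M. MAZZOLA AND K.T. NGUYEN, *Generic uniqueness and conjugate points for optimal control problems*. arXiv:2501.10572.

[6] E. CASAS AND F. TRÖLTZSCH, *Second order analysis for optimal control problems: improving results expected from abstract theory*. SIAM J. Optimization 22 (2012), pp. 261–279.

[7] C. CHRISTOF AND D. HAFEMEYER, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*. arXiv:2007.08250.

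[8] F.S. DE BLASI AND N.V. ZHIVKOV, *Properties of typical bounded closed convex sets in Hilbert space*. Abstract and Applied Analysis 2005, pp. 423–436.

[9] R. ENGELKING, *Theory of dimensions, finite and infinite*. Heldermann, Lemgo, 1995.

[10] D. GILBARG AND N.S. TRUDINGER, *Elliptic partial differential equations of second order*. Springer Verlag, Berlin, 1983.

[11] R.R. PHELPS, *Convex functions, monotone operators and differentiability*. Lecture Notes in Mathematics 1364, Springer Verlag, Berlin, 1993.

[12] D. PIGHIN, *Nonuniqueness of minimizers for semilinear optimal control problems*. J. European Math. Soc. 25 (2023), pp. 2127–2162.

[13] N.T. QUI AND D. WACHSMUTH, *Full stability for a class of control problems of semilinear elliptic partial differential equations*. SIAM J. Control Optimization 57 (2019), pp. 3021–3045.

[14] J.E. SPINGARN AND R.T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*. Mathematics of Operations Research 4 (1979), pp. 425–430.

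[15] B. VEXLER, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*. arXiv:2611.36641.

[16] T. ZAMFIRESCU, *The nearest point mapping is single valued nearly everywhere*. Archiv der Mathematik 54 (1990), pp. 563–566.
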